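# A Short Convergence Proof for a Trust-Region-Based BFGS Method for Symmetric Nonlinear Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained proof is given for the convergence theorems of Yuan, Meng, and Wei on their trust-region-based BFGS method with line search. As in their work, the Jacobian is symmetric, bounded, and uniformly positive definite on a convex set containing the level set, and the trial steps satisfy two relative accuracy conditions. Global R-linear convergence is obtained from two summations, with no bound on the BFGS matrices and no lower bound on the steplengths. Superlinear convergence for unit steps then follows by completing a square, provided that the Jacobian is Hölder continuous at the solution and the relative model residual tends to zero.

## 1. Introduction

We are concerned with the system

$$g(x)=0,\qquad x\in\mathbb R^n, \tag{1.1}$$

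in which $g:\mathbb R^n\to\mathbb R^n$ is continuously differentiable and has a symmetric Jacobian $\nabla g(x)$.

Li and Fukushima [1] and Gu et al. [2] solved (1.1) by BFGS methods with line search, and Yuan et al. [3] used a BFGS trust-region method. For minimization, Nocedal and Yuan [4] proposed backtracking along a rejected trust-region step. Yuan, Meng, and Wei [5] combined these ingredients. Their main results are global convergence [5, Theorem 3.8] and superlinear convergence for unit steps [5, Theorem 4.5].

First, we recall how global convergence is usually proved. One controls the BFGS matrices along a fixed fraction of the steps, following Byrd and Nocedal [6], and then bounds the steplength from below on those steps. The analysis in [5] is of this kind, and it takes its backtracking result from Brown and Saad [7]. The recent analyses of BFGS for minimization in [8, 9] also obtain their linear rates from estimates on the matrices.

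Second, superlinear convergence rests on the condition of Dennis and Moré [10]. In [5] this condition is derived from weighted Frobenius-norm estimates [10, 11] for the matrices and their inverses. The shortest derivation known to us is that of [6, Theorem 3.2], which uses the function $\operatorname{tr}B-\ln\det B$.

In this paper we prove both theorems of [5], under a subset of their hypotheses (Assumptions 1–3 below). The main simplification is that the global part needs no analysis of the matrices or of the steplengths. By symmetry, $g$ is the gradient of a strongly convex function $f$, which the algorithm never evaluates. The acceptance tests limit how far $f$ can *decrease*, and strong convexity then makes the steps square summable. The radius rule passes this property to the trial steps, whose lengths are comparable to the residuals. The same computation gives a linear rate. For the local part we use the function of [6], and a single completed square replaces the separate treatment of an angle and a Rayleigh quotient.

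Bounding a sum of radii by the contributions of the successful iterations is a known device; see Powell [12] and, for squared step sizes in direct search, Gratton et al. [13]. We have not seen it combined with the above use of $f$.

Section 2 states the algorithm. Sections 3 and 4 prove global and superlinear convergence, and Section 5 compares the proof with earlier ones. We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and put $g_k=g(x_k)$, $\nabla g_k=\nabla g(x_k)$, $s_k=x_{k+1}-x_k$, and $y_k=g_{k+1}-g_k$.

## 2. Algorithm

The method of [5] uses the subproblem

$$\min\ q_k(d)=g_k^Td+\tfrac12 d^TB_kd\quad\text{s.t. }\|d\|\le\Delta_k, \tag{2.1}$$

the line search condition

$$\|g(x_k+\lambda d_k)\|^2-\|g_k\|^2\le-\sigma_1\|\lambda g_k\|^2-\sigma_2\|\lambda d_k\|^2+\sigma_3\lambda g_k^Td_k, \tag{2.2}$$

and the BFGS update

$$B_{k+1}=B_k-v_kv_k^T+w_kw_k^T,\qquad v_k=\frac{B_ks_k}{\sqrt{s_k^TB_ks_k}},\quad w_k=\frac{y_k}{\sqrt{s_k^Ty_k}}. \tag{2.3}$$

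**Algorithm 2.1** (see [5]).

*Initial:* Take $\rho,r\in(0,1)$, $0<\tau_1<\tau_2<1<\tau_3$, $\sigma_1,\sigma_2,\sigma_3>0$, $\Delta_0>0$, $x_0\in\mathbb R^n$, and a symmetric positive definite $B_0$. Set $k=0$.

*Step 1:* Stop if $g_k=0$. Otherwise let $d_k$ solve (2.1), and put

$$r_k=\frac{\|g_k\|^2-\|g(x_k+d_k)\|^2}{-q_k(d_k)}.$$

*Step 2:* If $r_k\ge\rho$ (a *successful* iteration), set $\lambda_k=1$ and choose $\Delta_{k+1}\in[\|d_k\|,\tau_3\|d_k\|]$.

*Step 3:* If $r_k<\rho$, let $\lambda_k$ be the first of $1,r,r^2,\dots$ that satisfies (2.2), and choose $\Delta_{k+1}\in[\tau_1\|d_k\|,\tau_2\|d_k\|]$.

*Step 4:* Set $x_{k+1}=x_k+\lambda_kd_k$, form $B_{k+1}$ by (2.3), increase $k$ by one, and return to Step 1.

The initial radius is called $\Delta_{\min}$ in [5]. From now on, $\{x_k\}$ is an infinite sequence generated by Algorithm 2.1, so $g_k\ne0$ for all $k$. The theorems hold for every such sequence, whatever the parameters. Remark 3.4 gives a condition under which Step 3 is sure to terminate.

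**Remark 2.2.** Let $B_k$ be positive definite and $s_k^Ty_k>0$. Since $B_ks_k=(s_k^Tv_k)v_k$, multiplying out verifies the product form [14]

$$B_{k+1}=P_kB_kP_k^T,\qquad P_k=I+\frac{(w_k-v_k)s_k^T}{s_k^Tv_k}.$$

Here $\det P_k=s_k^Tw_k/s_k^Tv_k>0$. Hence $B_{k+1}$ is positive definite and

$$\det B_{k+1}=\frac{s_k^Ty_k}{(s_k^Tv_k)^2}\,\det B_k. \tag{2.4}$$

## 3. The Global Convergence

Let $\Omega=\{x:\|g(x)\|\le\|g_0\|\}$. We use the following hypotheses of [5].

**Assumption 1.** There are an open convex set $\Omega_1\supset\Omega$ and constants $0<m\le M$ such that $\nabla g(x)$ is symmetric and

$$m\|d\|^2\le d^T\nabla g(x)d\le M\|d\|^2\qquad\forall x\in\Omega_1,\ d\in\mathbb R^n. \tag{3.1}$$

**Assumption 2.** There are $\varepsilon_0,\varepsilon_1>0$ with $\varepsilon:=\varepsilon_0+\varepsilon_1<1$ such that, for all $k$,

$$\|(\nabla g_k-B_k)d_k\|\le\varepsilon_0\|g_k\|,\qquad\|g_k+B_kd_k\|\le\varepsilon_1\|g_k\|. \tag{3.2}$$

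In [5] it is also assumed that $\Omega$ is bounded and that the gradient of $\frac12\|g\|^2$ is Lipschitz continuous. Neither condition is used here.

**Lemma 3.1.** *Let Assumption 1 hold, and put $c=\min\{\rho/2,\sigma_3\}$. For all $k$, we have $x_k\in\Omega$, $B_k$ is positive definite, $s_k^Ty_k>0$, and*

$$\|g_k\|^2-\|g_{k+1}\|^2\ge-c\,g_k^Ts_k>0. \tag{3.3}$$

*Proof.* Suppose inductively that $x_k\in\Omega$ and $B_k$ is positive definite. Since $g_k\neq0$, we have $d_k\ne0$. The function $t\mapsto q_k(td_k)$ attains its minimum over $[0,1]$ at $t=1$, so

$$g_k^Td_k+d_k^TB_kd_k\le0. \tag{3.4}$$

Thus $-q_k(d_k)\ge-\frac12g_k^Td_k>0$. Now (3.3) follows from $r_k\ge\rho$ at a successful iteration, and from (2.2) otherwise. In particular, $x_{k+1}\in\Omega$. Integrating (3.1) along the segment $[x_k,x_{k+1}]\subset\Omega_1$ gives $s_k^Ty_k\ge m\|s_k\|^2>0$. By Remark 2.2, $B_{k+1}$ is positive definite. □

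**Lemma 3.2.** *Let Assumptions 1 and 2 hold. Then, for all $k$,*

$$\frac{1-\varepsilon}{M}\|g_k\|\le\|d_k\|\le\frac2m\|g_k\|. \tag{3.5}$$

*Proof.* By (3.2), $d_k$ is an inexact Newton step in the sense of [15]:

$$\|g_k+\nabla g_kd_k\|\le\varepsilon\|g_k\|. \tag{3.6}$$

Hence $(1-\varepsilon)\|g_k\|\le\|\nabla g_kd_k\|\le2\|g_k\|$, and (3.1) gives (3.5). □

We can now prove [5, Theorem 3.8], together with a rate.

**Theorem 3.3.** *Let $\{x_k\}$ be generated by Algorithm 2.1, and let Assumptions 1 and 2 hold. Then*

$$\lim_{k\to\infty}\|g_k\|=0.$$

*Moreover, (1.1) has a unique solution $x^*$ in $\Omega_1$, and both $\|g_k\|$ and $\|x_k-x^*\|$ are $O(\theta^k)$ for some $\theta\in(0,1)$.*

*Proof.* A continuously differentiable map with symmetric Jacobian on an open convex set is a gradient (the Poincaré lemma). So $g=\nabla f$ on $\Omega_1$ for some $f$. By Taylor's formula and (3.1), for $x,z\in\Omega_1$,

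$$f(z)-f(x)\ \ge\ g(x)^T(z-x)+\frac m2\|z-x\|^2\ \ge\ -\frac{\|g(x)\|^2}{2m}. \tag{3.7}$$

Taking $(x,z)=(x_j,x_{j+1})$ and using (3.3), we get

$$\frac m2\|s_j\|^2\le f(x_{j+1})-f(x_j)+\frac1c\left(\|g_j\|^2-\|g_{j+1}\|^2\right).$$

Fix $k<N$. Taking $(x,z)=(x_N,x_k)$ in (3.7) gives $f(x_N)-f(x_k)\le\|g_N\|^2/(2m)\le\|g_k\|^2/(2m)$. Summing over $j$ therefore yields

$$\frac m2\sum_{j=k}^{N-1}\|s_j\|^2\le\left(\frac1{2m}+\frac1c\right)\|g_k\|^2. \tag{3.8}$$

Next, $\|d_{j+1}\|\le\Delta_{j+1}$. This radius is at most $\tau_3\|s_j\|$ if iteration $j$ is successful, and at most $\tau_2\|d_j\|$ otherwise. In both cases $\|d_{j+1}\|^2\le\tau_2^2\|d_j\|^2+\tau_3^2\|s_j\|^2$. A second summation yields

$$(1-\tau_2^2)\sum_{j=k}^{N}\|d_j\|^2\le\|d_k\|^2+\tau_3^2\sum_{j=k}^{N-1}\|s_j\|^2. \tag{3.9}$$

Insert (3.8) and (3.5) into (3.9), and let $N\to\infty$. We obtain a constant $C>1$, independent of $k$, such that

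$$T_k:=\sum_{j=k}^\infty\|g_j\|^2\le C\|g_k\|^2. \tag{3.10}$$

In particular, $\|g_k\|\to0$.

Furthermore, $T_{k+1}=T_k-\|g_k\|^2\le\theta^2T_k$ with $\theta=\sqrt{1-1/C}$, so $\|g_k\|\le\sqrt{T_0}\,\theta^k$. By (3.5), $\|s_k\|\le\|d_k\|=O(\theta^k)$. Hence $x_k$ converges, with error $O(\theta^k)$, to a point $x^*$ of the closed set $\Omega$, and $g(x^*)=0$. Finally, integrating (3.1) along $[x^*,x]$ gives

$$m\|x-x^*\|\le\|g(x)\|\le M\|x-x^*\|\qquad\forall x\in\Omega_1, \tag{3.11}$$

which proves uniqueness. □

**Remark 3.4.** Suppose that $\|d_k\|\le b\|g_k\|$; by (3.5), $b=2/m$ will do. By (3.6), the left side of (2.2) minus its right side has, at $\lambda=0$, the derivative

$$2g_k^T\nabla g_kd_k-\sigma_3g_k^Td_k\le\big(\sigma_3b-2(1-\varepsilon)\big)\|g_k\|^2.$$

So Step 3 terminates if $\sigma_3b<2(1-\varepsilon)$. Small constants are likewise chosen in the proof of [5, Lemma 3.5].

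## 4. The Superlinear Convergence Analysis

Put $A=\nabla g(x^*)$. We add the last hypothesis of [5].

**Assumption 3.** There are $M_1,\gamma>0$ such that $\|\nabla g(x)-A\|\le M_1\|x-x^*\|^\gamma$ for all $x$ near $x^*$.

The following lemma is essentially [6, Theorem 3.2] applied to the present iterates. The function $\psi$ comes from [6], and the identity for its increment can also be found in [8, Lemma 2.1]. What we change is the way the conclusion is drawn from that identity.

**Lemma 4.1.** *Let Assumptions 1, 2, and 3 hold. Then*

$$\lim_{k\to\infty}\frac{\|(B_k-A)s_k\|}{\|s_k\|}=0. \tag{4.1}$$

*Proof.* We have $y_k-As_k=\int_0^1(\nabla g(x_k+ts_k)-A)s_k\,dt$. Hence Theorem 3.3 and Assumption 3 give

$$\frac{\|y_k-As_k\|}{\|s_k\|}=O(\theta^{\gamma k}). \tag{4.2}$$

From here on we use only (4.2), the update (2.3), and Remark 2.2. Replace $B_k$, $s_k$, $y_k$ by

$$A^{-1/2}B_kA^{-1/2},\qquad\frac{A^{1/2}s_k}{\|A^{1/2}s_k\|},\qquad\frac{A^{-1/2}y_k}{\|A^{1/2}s_k\|}.$$

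The new quantities again satisfy (2.3). The ratios in (4.1) and (4.2), now formed with $I$ in place of $A$, change only by factors between two positive constants. We may thus assume that $A=I$ and $\|s_k\|=1$. Then (4.2) reads $y_k=s_k+O(\theta^{\gamma k})$, so

$$\delta_k:=\frac{\|y_k\|^2}{s_k^Ty_k}-\ln(s_k^Ty_k)-1=O(\theta^{\gamma k}).$$

For positive definite $B$, let $\psi(B)=\operatorname{tr}B-\ln\det B$. This is positive, because each eigenvalue $t$ contributes $t-\ln t\ge1$. By (2.3), (2.4), and $\ln t\le t-1$,

$$\begin{aligned}\psi(B_{k+1})-\psi(B_k)&=\delta_k+1-\|v_k\|^2+2\ln(s_k^Tv_k)\\&\le\delta_k-1-\|v_k\|^2+2s_k^Tv_k\\&=\delta_k-\|v_k-s_k\|^2.\end{aligned} \tag{4.3}$$

Summing gives $\sum_k\|v_k-s_k\|^2\le\psi(B_0)+\sum_k|\delta_k|<\infty$. Thus $v_k-s_k\to0$ and $s_k^Tv_k\to1$. Consequently $B_ks_k-s_k=(s_k^Tv_k)v_k-s_k\to0$. □

The next result is [5, Theorem 4.5]. Its hypothesis (4.4) is the condition written there as $\varepsilon_1\to0$.

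**Theorem 4.2.** *Let $\{x_k\}$ be generated by Algorithm 2.1, let Assumptions 1, 2, and 3 hold, and suppose that*

$$\|g_k+B_kd_k\|=o(\|g_k\|). \tag{4.4}$$

*Then*

$$\lim_{k\to\infty}\frac{\|x_k+d_k-x^*\|}{\|x_k-x^*\|}=0. \tag{4.5}$$

*In particular, $x_k\to x^*$ Q-superlinearly if $\lambda_k=1$ for all large $k$.*

*Proof.* Write

$$A(x_k+d_k-x^*)=\big[A(x_k-x^*)-g_k\big]+\big[g_k+B_kd_k\big]+\big[(A-B_k)d_k\big].$$

The first bracket is $o(\|x_k-x^*\|)$ by differentiability at $x^*$. The second is $o(\|g_k\|)$ by (4.4). The third is $o(\|d_k\|)$ by Lemma 4.1, since $s_k=\lambda_kd_k$. By (3.5) and (3.11), both $\|g_k\|$ and $\|d_k\|$ are $O(\|x_k-x^*\|)$. As $A$ is invertible, (4.5) follows. □

**Remark 4.3.** In the setting of Theorem 4.2, unit steps are eventually automatic if the $\sigma_i$ are small. Suppose that $\|d_k\|\le b\|g_k\|$ for all large $k$ and that $\sigma_1+\sigma_2b^2+\sigma_3b<1$. By (4.5) and (3.11), the left side of (2.2) at $\lambda=1$ is $-(1-o(1))\|g_k\|^2$. The right side is at least $-(\sigma_1+\sigma_2b^2+\sigma_3b)\|g_k\|^2$. Hence $\lambda_k=1$ for all large $k$.

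For arbitrary parameters, the proviso $\lambda_k=1$, which also appears in [5], cannot be removed. Take $g(x)=x/4$ on $\mathbb R$, with $x_0=\Delta_0=1$, $B_0=1/4$, $\rho=3/4$, $r=\tau_1=1/2$, $\sigma_1=1$, and $\sigma_2=\sigma_3=1/16$. By induction, $B_k=1/4$, $d_k=-x_k$, $r_k=1/2$, and (2.2) reduces to $\lambda\le7/12$. Assumptions 1–3 and (4.4) hold, but $x_k=2^{-k}$.

## 5. Discussion

The analysis in [5] passes through eleven lemmas and imports estimates from [6, 7, 10, 11]. The proof above has three lemmas and uses only calculus and linear algebra.

It is also shorter than an adaptation of the standard argument of [6], because two stages of that argument disappear: the selection of a fraction of good iterations, and the lower bound on their steplengths. These are the delicate points in [5]. There, matrix bounds stated for half of the indices (Lemma 3.1) are later applied at every index, and a uniform lower bound on $\lambda_k$ is inferred from the termination of each individual search (proof of Lemma 3.6). Neither claim is needed here.

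The proof also shows which features of the method matter. Theorem 3.3 uses the BFGS formula only to keep $B_k$ positive definite, so it holds for any symmetric positive definite matrices that satisfy Assumption 2. Exact solution of (2.1) is used only to obtain a nonzero feasible step satisfying (3.4). The convex function $d\mapsto g_k^Td+d^TB_kd$ vanishes at $0$, at the minimizer of $q_k$ along $-g_k$, and at $-B_k^{-1}g_k$. It is therefore nonpositive on the dogleg path, and both theorems also cover the dogleg steps used in the experiments of [5].

Finally, Assumption 2 is a strong condition on the generated sequence. As in [5], it is a hypothesis, and we do not claim that the algorithm enforces it.
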